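\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ETF}{A^{\mathrm{ETF}}}

\title{Hard-Negative Sampling with Imbalanced Classes:\\
Optimal Representation Geometry and the Exact Range of Neural-Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Nguyen, Aeron and Ishwar proved that Neural-Collapse (NC) minimizes the losses of Supervised Contrastive Learning (SCL) and Hard-SCL (HSCL) when the $C$ classes are equiprobable. We remove this assumption, keeping their data model and their general family of losses. For negatives hardened by rank, such as the hardest fraction of the data, we prove a tight lower bound for every class prior and give a necessary and sufficient condition on the prior for NC to be optimal. Without hardening, only the uniform prior meets it (for $C\ge3$). Any nontrivial hardening admits an open set of priors, and for sufficiently hard negatives the condition becomes Landau's inequalities for tournament scores. In that regime we find the optimum for every prior. It is a unique nested simplex, and it has full dimension unless some class is more than twice as likely as all subsequent classes combined, in decreasing order of probability. Exponential tilting with hardness $\beta$ has the same optimal loss up to $O(1/\beta)$ and the same limiting geometry, although at finite $\beta$ it can be strictly better to split a class than to collapse it. Finally, for Hard Unsupervised CL (HUCL) with $k$ exponentially tilted negatives and any prior, we prove a lower bound that is attained for all $\beta\ge\max\{2,\log(2k/\lmin)\}$. The minimizers are then orthocentric simplices and never exhibit NC.
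\end{abstract}

\section{Introduction}
In contrastive learning (CL), a representation is trained to place an anchor nearer to a positive sample than to a number of negative samples. Hard-negative sampling favors the negatives that already lie near the anchor. We ask which representations minimize the resulting loss.

For equiprobable classes, Theorem~2 of Jiang et al.\ \cite{jiang} answers this in the supervised setting. With or without hardening, it is optimal to map each class to one point and to arrange the $C$ points as a simplex Equiangular Tight Frame (ETF). Hardening thus leaves the optimum of a balanced problem unchanged. Later work allows imbalanced classes but does not harden the negatives \cite{nguyen24,nguyen26}. We treat imbalance and hardening together, and find that hardening then changes the optimum substantially.

\subsection{Main contributions}
We allow any number of negatives and any convex, argument-wise non-decreasing loss. Statements about the shape of minimizers need strict monotonicity, and some converse statements need differentiability. The InfoNCE loss has both properties.

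Theorems~\ref{thm:lb} and~\ref{thm:nc} concern hardening by rank, a family that starts at SCL and includes percentile sampling and hardest-of-$m$ mining. Theorem~\ref{thm:lb} gives a tight lower bound for every prior. Theorem~\ref{thm:nc} identifies exactly the priors for which the conclusion of \cite[Theorem~2]{jiang} holds, and contains that theorem as its uniform case. For example, drawing from the hardest tenth of the negatives makes NC exactly optimal whenever all class probabilities lie between $1/(2C)$ and $3/(2C)$. No reweighting by class counts is involved.

Theorem~\ref{thm:nested} determines the unique optimal geometry for every prior once the negatives are hard enough. Theorem~\ref{thm:dc} shows that only severe imbalance makes this geometry lose dimensions, and gives the exact thresholds for priors with two levels.

Theorem~\ref{thm:tilt} transfers this geometry to the fixed hardening functions of \cite{jiang}, with an error that vanishes as hardness grows. Theorem~\ref{thm:split} shows that the transfer cannot be exact, because within-class collapse can fail under exponential tilting.

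Theorem~\ref{thm:hucl} addresses the two HUCL problems posed in \cite{jiang}: to find a tight lower bound, and to decide whether NC attains it. It settles both for every prior, for exponential hardness above an explicit logarithmic level.

\section{Related work}
\subsection{Supervised Contrastive Learning}
NC was identified in classifiers by \cite{papyan} and proved optimal for balanced contrastive losses in \cite{graf,jiang}. The merging of rare classes under imbalance was found in \cite{fang}.

The closest work on imbalance is by Nguyen, Aeron, Brown and Ishwar \cite{nguyen26}, following \cite{nguyen24}. For strictly convex losses without hardening, they show that classes collapse, that the Gram matrix of the means solves a convex program, and that one sufficiently dominant class makes all others merge. Theorem~\ref{thm:lb} follows their reduction to a Gram matrix and extends it to hard negatives. Vock et al.\ \cite{vock} and Jeong et al.\ \cite{jeong} show that imbalance moves the optima of common supervised losses away from the ETF. A symmetric optimum can be restored by reweighting anchors and negatives by class counts \cite{jeong}, or by making features non-negative \cite{kini}. Theorem~\ref{thm:nc} determines when hard negatives alone restore it.

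The closest work on hard negatives, besides \cite{jiang}, is by Robinson et al.\ \cite[Theorem~4]{robinson}. In the limit of infinitely many, infinitely hard negatives, they reduce InfoNCE to maximizing $\sum_y\lambda_y\min_{j\ne y}\|v_y-v_j\|^2$ over points $v_y$ on a sphere, and note that exact solutions are known only for uniform weights. The linear case of Theorem~\ref{thm:nested} determines the solution for all weights in dimension at least $C-1$.

Percentile sampling is due to \cite{wu}, and mining the hardest candidate is used in \cite{hermans}. We also borrow three classical ideas: distortion of tail probabilities \cite{yaari}, the greedy construction for submodular functions \cite{edmonds}, and the realization of finite ultrametric spaces as Euclidean simplices \cite{lemin}. We prove the versions we need.

\subsection{Unsupervised Contrastive Learning}
Without hardening, NC is optimal for equiprobable latent classes \cite{awasthi,jiang}, and unequal latent classes are studied in \cite{nguyen26}. Theorem~1 of \cite{jiang} bounds the HUCL loss below by the unhardened loss, and the experiments there show departures from NC at large hardness. Theorem~\ref{thm:hucl} refines the conditioning on class collisions used to prove \cite[Theorem~3]{jiang}.

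\section{Contrastive Learning Framework}
\subsection{Mathematical model}
We use the model of \cite{jiang}. Let $k\ge1$, $C\ge2$ and $\Ycal=\{1,\dots,C\}$. The prior $\lambda$ has smallest entry $\lmin>0$, and class $y$ has distribution $s(\cdot|y)$. A representation is any measurable map $f$ from the data space to the closed unit ball of $\RR^d$. We assume that the $s(\cdot|y)$ are carried by disjoint measurable sets and that $d\ge C-1$. Both conditions are necessary for NC to be possible \cite[Theorem~2]{jiang}. We use them only to construct representations, so the lower bounds hold without them.

A label $y\sim\lambda$ is drawn, followed by an anchor $x$ and a positive $x^+$. Given $y$, both have marginal $s(\cdot|y)$, and they may be arbitrarily dependent except in Section~\ref{sec:hucl}. With negatives $x^-_1,\dots,x^-_k$, write $z=f(x)$, $z^+=f(x^+)$ and $u_i=z^\top f(x_i^-)$.

\begin{definition}[Generalized contrastive loss \cite{jiang}]
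For $\psi_k:\RR^k\to\RR$ convex and argument-wise non-decreasing, the loss is
\[
L(f):=\EE\big[\psi_k(u_1-z^\top z^+,\dots,u_k-z^\top z^+)\big].
\]
\end{definition}
``Strictly increasing'' will mean argument-wise strictly increasing. We put
\[
\phi(t):=\psi_k(t,\dots,t),\qquad \ell^*:=\phi\big(\tfrac{-C}{C-1}\big).
\]
Let $\mu_y:=\EE[z|y]$. The Gram matrix $G(f):=(\mu_y^\top\mu_j)_{y,j}$ lies in the compact convex set
\[
\Acal:=\{A\in\RR^{C\times C}: A\succeq0,\ A_{yy}\le1\text{ for all }y\}.
\]
We call $f$ \emph{collapsed} if $z=\mu_y$ almost surely. Since $\EE[\|z-\mu_y\|^2|y]\le1-G(f)_{yy}$, a unit diagonal implies collapse. Every $A\in\Acal$ of rank at most $C-1$ is the Gram matrix of a collapsed $f$.

\begin{definition}[Neural-Collapse and exact Dimensional-Collapse]
Let $\ETF$ have unit diagonal and all other entries equal to $\frac{-1}{C-1}$. A map $f$ exhibits NC if $G(f)=\ETF$. It exhibits exact Dimensional-Collapse (DC) if its class means are affinely dependent, that is, if their covariance matrix has rank less than $C-1$.
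\end{definition}

In SCL the negatives are IID from the reference distribution
\[
p^-(\cdot|y):=\sum_j r(j|y)\,s(\cdot|j),\qquad r(j|y):=\frac{1(j\ne y)\,\lambda_j}{1-\lambda_y},
\]
and the loss is denoted by $L_{SCL}$. For $S\subseteq\Ycal$ we write $r(S|y):=\sum_{j\in S}r(j|y)$.

\subsection{Hard-negative sampling}
In every sampler below, the negatives are independent of $x^+$ given $(x,y)$.

\begin{definition}[Hardening function \cite{jiang}]
A hardening function is a non-negative, argument-wise non-decreasing $\eta:\RR^k\to\RR$. To tilt a sampler by $\eta$ is to multiply the conditional law of its negatives by $\eta(u_1,\dots,u_k)$ and renormalize. The normalizer is required to be positive. The loss of the tilted SCL sampler is denoted by $L_\eta$.
\end{definition}
Exponential tilting with hardness $\beta>0$ is the choice $\eta(u_1,\dots,u_k)=\prod_ie^{\beta u_i}$. We use the following consequence of Harris' inequality.

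\begin{lemma}[Corollary~1 in \cite{jiang}]\label{lem:harris}
If $u_1,\dots,u_k$ are bounded and IID, tilting their joint law by a hardening function does not decrease the expectation of any argument-wise non-decreasing function of them.
\end{lemma}

A hardening function acts on the value of the similarity. One can also act on its rank among the available negatives.

\begin{definition}[Hardening by rank]
A rank profile is a continuous, concave, non-decreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Given $(x,y)$, the $h$-hardened negatives are IID with
\[
\Pr(u_i>t\,|\,x,y)=h\Big(\Pr_{x^-\sim p^-(\cdot|y)}\big(z^\top f(x^-)>t\big)\Big),\qquad t\in\RR .
\]
The loss is denoted by $L_h$. The profile is \emph{saturating} if $h(\lmin)=1$.
\end{definition}
This weights each negative by the slope of $h$ at its rank, averaged over ties, so it is tilting by a hardening function adapted to the anchor. The profile $h(p)=p$ gives SCL. The profile $h(p)=1-(1-p)^m$ keeps the hardest of $m$ independent candidates. The profile $h(p)=\min\{1,p/q\}$ samples from the hardest fraction $q$, and is saturating when $q\le\lmin$. By concavity, $h(p)\ge p$, with strict inequality throughout $(0,1)$ unless $h$ is the identity.

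\section{Theoretical results}
\subsection{Tight lower bound for HSCL loss with arbitrary class probabilities}
Let $\Pcal_y$ be the set of probability vectors $P$ on $\Ycal\setminus\{y\}$ that satisfy $P(S)\le h(r(S|y))$ for all $S\subseteq\Ycal\setminus\{y\}$. Define
\begin{equation}\label{eq:Phi}
\Phi_h(A):=\sum_y\lambda_y\max_{P\in\Pcal_y}\ \EE_{J_1,\dots,J_k\sim\,\mathrm{IID}\,P}\big[\psi_k(A_{yJ_1}-1,\dots,A_{yJ_k}-1)\big].
\end{equation}
This function is finite and convex, hence continuous. It ignores the diagonal of $A$ and is non-decreasing in the other entries.

\begin{theorem}[Tight lower bound and within-class collapse]\label{thm:lb}
For every prior, rank profile $h$ and representation $f$, we have $L_h(f)\ge\Phi_h(G(f))$, with equality if $G(f)$ has unit diagonal. Moreover,
\[
\min_fL_h(f)=\min_{A\in\Acal}\Phi_h(A).
\]
If $\psi_k$ is strictly increasing, then $f$ minimizes $L_h$ if and only if $G(f)$ minimizes $\Phi_h$, and every such $f$ is collapsed with unit-norm class means.
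\end{theorem}

The sampler depends on $f$ and on the anchor, which prevents a direct use of Jensen's inequality. The next lemma compares it with samplers that depend only on the anchor's label.

\begin{lemma}\label{lem:core}
Fix $y\in\Ycal$.
\begin{enumerate}
\item[(i)] If $P\in\Pcal_y$, then $\sum_jP_j\,s(E|j)\le h(p^-(E|y))$ for every event $E$.
\item[(ii)] For every $A$, the maximum in (\ref{eq:Phi}) is attained by a vector $P^y\in\Pcal_y$ satisfying
\begin{equation}\label{eq:greedy}
\Pr_{J\sim P^y}(A_{yJ}>t)=h\big(r(\{j\ne y:A_{yj}>t\}|y)\big)\quad\text{for all }t.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $S_t=\{j\ne y:s(E|j)>t\}$. By the concavity of $h$,
\[
\sum_jP_j\,s(E|j)=\int_0^1P(S_t)\,dt\le\int_0^1h(r(S_t|y))\,dt\le h\Big(\int_0^1r(S_t|y)\,dt\Big)=h(p^-(E|y)).
\]
(ii) List the labels other than $y$ as $j_1,j_2,\dots$ in non-increasing order of $A_{yj}$. Let $T_i=\{j_1,\dots,j_i\}$ and $P^y_{j_i}=h(r(T_i|y))-h(r(T_{i-1}|y))$. This is a probability vector satisfying (\ref{eq:greedy}). For $j_i\in S$, concavity gives
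\[
P^y_{j_i}\le h(r(S\cap T_i|y))-h(r(S\cap T_{i-1}|y)).
\]
Summing over $j_i\in S$ shows that $P^y\in\Pcal_y$. By (\ref{eq:greedy}), $A_{yJ}$ is stochastically at least as large under $P^y$ as under any other member of $\Pcal_y$. Since $\psi_k$ is monotone, $P^y$ attains the maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $G=G(f)$ and take $P^y$ from Lemma~\ref{lem:core} with $A=G$. Given $y$, draw $k$ independent pairs $J_i\sim P^y$, $\tilde x_i\sim s(\cdot|J_i)$, independently of $x$. Then
\begin{align}
L_h(f)&\ge\EE\big[\psi_k(u_1-1,\dots,u_k-1)\big]\label{eq:c1}\\
&\ge\EE\big[\psi_k(z^\top f(\tilde x_1)-1,\dots,z^\top f(\tilde x_k)-1)\big]\label{eq:c2}\\
&\ge\EE\big[\psi_k(G_{yJ_1}-1,\dots,G_{yJ_k}-1)\big]=\Phi_h(G).\label{eq:c3}
\end{align}
Inequality (\ref{eq:c1}) uses $z^\top z^+\le1$. For (\ref{eq:c2}), condition on $(x,y)$. Both vectors then have independent coordinates, and $u_i$ stochastically dominates $z^\top f(\tilde x_i)$ by Lemma~\ref{lem:core}(i). Inequality (\ref{eq:c3}) is Jensen's inequality given $(y,J_1,\dots,J_k)$. If $G$ has unit diagonal, then $z=z^+=\mu_y$ has unit norm and $u_i$ has the law in (\ref{eq:greedy}), so $L_h(f)=\Phi_h(G)$.

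\emph{Proof of attainment.} Take a minimizer of $\Phi_h$ and raise its diagonal entries to one. Then lower all off-diagonal entries by a common amount, possibly zero, until the matrix first becomes singular. These operations stay in $\Acal$ and do not increase $\Phi_h$. The result has unit diagonal and rank at most $C-1$, so it equals $G(f)$ for some $f$, and $L_h(f)=\min_\Acal\Phi_h$.

\emph{Proof of collapse.} It suffices to show that every minimizer $A$ of $\Phi_h$ has unit diagonal. Write $A$ as the Gram matrix of vectors $v_j$, and suppose that $a:=\sqrt{1-A_{yy}}>0$. The vectors $(v_y,a)$ and $(\sqrt{1-\epsilon^2}\,v_j,-\epsilon)$, $j\ne y$, have a Gram matrix in $\Acal$. For small $\epsilon>0$, its off-diagonal entries in row $y$ are lower than those of $A$ by at least $a\epsilon/2$, and no off-diagonal entry is higher by more than $2\epsilon^2$. Convexity gives
\[
\psi_k(t-\theta\one)\le\psi_k(t)-c\,\theta\quad\text{for }t\in[-2,0]^k,\ \theta\in[0,1],
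\]
where $c:=\min_{t\in[-2,0]^k}(\psi_k(t)-\psi_k(t-\one))>0$. Hence the $y$-th term of (\ref{eq:Phi}) falls by at least $\lambda_yca\epsilon/2$. The other terms rise by at most $O(\epsilon^2)$, because $\psi_k$ is locally Lipschitz. This contradicts the minimality of $A$.
\end{proof}

\subsection{Class probabilities that admit Neural-Collapse}
For a simple graph $\Gamma$ on the vertex set $\Ycal$, let $|\Gamma|$ be its number of edges and $\Gamma(y)$ the set of neighbors of $y$. Call $\Gamma$ \emph{nontrivial} if it is neither empty nor complete. Define
\[
\sigma(\Gamma):=\sum_y\lambda_y\,h\big(r(\Gamma(y)|y)\big)-\frac{|\Gamma|}{\binom C2}.
\]
The sum is the probability that the labels of an anchor and a negative form an edge of $\Gamma$, when the edges of $\Gamma$ are the closest pairs of classes. The subtracted term is the share of those pairs among all pairs.

\begin{theorem}[Necessary and sufficient condition for Neural-Collapse]\label{thm:nc}
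For any prior and rank profile $h$, consider the condition
\begin{equation}\label{eq:T}
\sigma(\Gamma)\ge0\quad\text{for every graph }\Gamma\text{ on }\Ycal .
\end{equation}
\begin{enumerate}
\item[(i)] If (\ref{eq:T}) holds, then $L_h(f)\ge\ell^*$ for all $f$, with equality when $f$ exhibits NC.
\item[(ii)] Suppose further that $\psi_k$ is strictly increasing, and that either $\psi_k$ is strictly convex or $\sigma(\Gamma)>0$ for all nontrivial $\Gamma$. Then equality holds only when $f$ exhibits NC.
\item[(iii)] If (\ref{eq:T}) fails, and $\psi_k$ is strictly increasing and differentiable at $\frac{-C}{C-1}\one$, then $\min_fL_h(f)<\ell^*$ and NC is not optimal.
\end{enumerate}
Parts (i) and (ii) remain true if the sampler is also tilted by any hardening function.
\end{theorem}

\begin{proof}
(i) For $A\in\Acal$, let $\bar A$ be the mean of the off-diagonal entries. From $0\le\one^\top A\one\le C+C(C-1)\bar A$ we get $\bar A\ge\frac{-1}{C-1}$. Let $\Gamma_t$ join $y$ and $j$ when $A_{yj}>t$, and let $\bar u:=\sum_y\lambda_y\EE_{J\sim P^y}[A_{yJ}]$. A random variable $V\in[-1,1]$ has mean $-1+\int_{-1}^1\Pr(V>t)\,dt$. Applying this to both averages and using (\ref{eq:greedy}),
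\begin{equation}\label{eq:layer}
\bar u=\bar A+\int_{-1}^1\sigma(\Gamma_t)\,dt .
\end{equation}
Jensen's inequality and (\ref{eq:T}) now give
\begin{equation}\label{eq:chain}
\Phi_h(A)\ge\phi(\bar u-1)\ge\phi(\bar A-1)\ge\ell^*=\Phi_h(\ETF),
\end{equation}
and Theorem~\ref{thm:lb} yields the claim.

(ii) If $L_h(f)=\ell^*$, then (\ref{eq:chain}) is a chain of equalities for $A=G(f)$, so $\bar u=\bar A=\frac{-1}{C-1}$. If $\sigma$ is positive on nontrivial graphs, (\ref{eq:layer}) shows that $\Gamma_t$ is empty or complete for almost every $t$. All off-diagonal entries are therefore equal. If instead $\psi_k$ is strictly convex, equality in Jensen's inequality gives $A_{yJ}=\bar u$ almost surely. Since $P^y$ gives positive mass to a largest off-diagonal entry of row $y$, no off-diagonal entry exceeds their mean, and again all are equal. In both cases $0\le\one^\top A\one=\operatorname{tr}A-C$, so $A=\ETF$.

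(iii) Let $\sigma(\Gamma)<0$, and choose $\theta$ with $\sum_y\lambda_yh(r(\Gamma(y)|y))<\theta<|\Gamma|/\binom C2$. Let $D$ have zero diagonal and $D_{yj}=1(j\in\Gamma(y))-\theta$ for $j\ne y$. Then $\one^\top D\one>0$. The matrix $\ETF$ is positive semidefinite with kernel spanned by $\one$, so $\ETF+\epsilon D$ is positive definite, and lies in $\Acal$, for small $\epsilon>0$. By (\ref{eq:greedy}),
\[
\Phi_h(\ETF+\epsilon D)=\ell^*+\epsilon\,\phi'\big(\tfrac{-C}{C-1}\big)\Big(\sum_y\lambda_yh(r(\Gamma(y)|y))-\theta\Big)+o(\epsilon).
\]
The derivative is positive because $\phi$ is convex and strictly increasing. Thus $\min_\Acal\Phi_h<\ell^*$, and Theorem~\ref{thm:lb} applies.

Finally, Lemma~\ref{lem:harris}, applied given $(x,x^+,y)$, shows that an additional tilt cannot lower the loss. Under NC all $u_i$ are constant, so the tilt has no effect.
\end{proof}

\begin{corollary}\label{cor:priors}
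Condition (\ref{eq:T}) holds for the uniform prior and every $h$. For $C\ge3$:
\begin{enumerate}
\item[(i)] if $h(p)=p$, it holds only for the uniform prior;
\item[(ii)] for every other $h$, it holds in a neighborhood of the uniform prior;
\item[(iii)] if $h(p)=\min\{1,10p\}$, it holds whenever $\frac1{2C}\le\lambda_y\le\frac3{2C}$ for all $y$;
\item[(iv)] if $h$ is saturating, it is equivalent to
\begin{equation}\label{eq:landau}
\sum_{y\in S}\lambda_y\ \ge\ \binom{|S|}2\Big/\binom C2\qquad\text{for all }S\subseteq\Ycal .
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
For the uniform prior, $\sum_y\lambda_yr(\Gamma(y)|y)=|\Gamma|/\binom C2$, and $h(p)\ge p$.

(i) Here $\sigma(\Gamma)+\sigma(\Gamma^c)=0$, so (\ref{eq:T}) forces $\sigma\equiv0$. Taking single edges shows that $\lambda_y\lambda_j\big(\frac1{1-\lambda_y}+\frac1{1-\lambda_j}\big)$ is the same for all $y\ne j$. This expression is strictly increasing in $\lambda_j$, and $C\ge3$, so $\lambda$ is uniform.

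(ii) A nontrivial graph has a vertex of degree strictly between $0$ and $C-1$. Hence $\sigma(\Gamma)>0$ at the uniform prior, and also nearby by continuity. The empty and complete graphs have $\sigma=0$ for every prior.

(iii) Put $\pi_{yj}=\frac12+\frac{C-1}2(\lambda_y-\lambda_j)\in[0,1]$. Then $\pi_{yj}+\pi_{jy}=1$ and $\sum_{j\ne y}\pi_{yj}=\binom C2\lambda_y$. So $Q^y_j:=\pi_{yj}/\big(\binom C2\lambda_y\big)$ is a probability vector on $\Ycal\setminus\{y\}$, and
\[
\frac{Q^y_j}{r(j|y)}\le\frac{1-\lambda_y}{\binom C2\lambda_y\lambda_j}\le\frac{4(2C-1)}{C-1}\le10 .
\]
Therefore $\sum_y\lambda_yh(r(\Gamma(y)|y))\ge\sum_y\lambda_yQ^y(\Gamma(y))=|\Gamma|/\binom C2$.

(iv) Since $r(j|y)\ge\lmin$ for $j\ne y$, the sum in $\sigma(\Gamma)$ equals $\sum_{y\in S}\lambda_y$, where $S$ is the set of non-isolated vertices. For a given $S$, the clique on $S$ has the most edges.
\end{proof}

\begin{remark}
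The uniform prior, $h(p)=p$ and an arbitrary tilt recover the bound and equality conditions of \cite[Theorem~2]{jiang}. Condition (\ref{eq:landau}) says that $\binom C2\lambda$ satisfies Landau's inequalities for the scores of a round-robin tournament \cite{landau}. It permits an arbitrarily large ratio between class probabilities, as the priors $\lambda_y\propto C-y+\epsilon$ show.
\end{remark}

\subsection{Optimal geometry for the hardest negatives}
For a saturating profile, $P^y$ is concentrated on a class nearest to $y$. Thus $\Phi_h$ equals
\[
\Phi_\infty(A):=\sum_y\lambda_y\,\phi(-g_y(A)),\qquad g_y(A):=1-\max_{j\ne y}A_{yj}\ge0 .
\]
We call $g_y(A)$ the \emph{margin} of class $y$.

\begin{definition}[Nested simplex]
A vector $g$ is \emph{ordered} if $g_1\ge\dots\ge g_{C-1}=g_C\ge0$. For such $g$, let $N(g)$ have unit diagonal and $N(g)_{yj}=1-\max\{g_y,g_j\}$ for $y\ne j$. Define $R_C:=0$ and, for $y=C-1,\dots,1$,
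\begin{equation}\label{eq:R}
R_y:=\frac{g_y^2}{2g_y-R_{y+1}}\quad\text{if }g_y>0,\qquad R_y:=0\quad\text{if }g_y=0 .
\end{equation}
Unit vectors with Gram matrix $N(g)$ are said to form a nested simplex.
\end{definition}
In a nested simplex each class is equidistant from all later classes. These lie on a sphere of one dimension less, where the pattern repeats. The margins of $N(g)$ are exactly $g$.

\begin{theorem}[Unique optimal geometry for every prior]\label{thm:nested}
Let $\lambda_1\ge\dots\ge\lambda_C$ and let $\psi_k$ be strictly increasing. The convex program
\begin{equation}\label{eq:prog}
B(\lambda):=\min\Big\{\sum_y\lambda_y\,\phi(-g_y):\ g\text{ ordered},\ R_1(g)\le1\Big\}
\end{equation}
has a unique solution $g^*$, and $A^*:=N(g^*)$ is the unique minimizer of $\Phi_\infty$ over $\Acal$. Moreover:
\begin{enumerate}
\item[(i)] for every saturating $h$ and every $f$, $L_h(f)\ge B(\lambda)$, with equality if and only if $G(f)=A^*$;
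\item[(ii)] $R_1(g^*)=1$, and equally likely classes have equal margins;
\item[(iii)] the optimal class means have affine dimension $\operatorname{rank}A^*=\#\{y\le C-1:g^*_y>0\}$;
\item[(iv)] if (\ref{eq:landau}) holds then $A^*=\ETF$, and the converse holds when $\phi$ is differentiable at $\frac{-C}{C-1}$.
\end{enumerate}
\end{theorem}

Strict convexity is not assumed. The theorem therefore covers $\phi(t)=t$, which is the weighted packing problem of \cite{robinson}. The proof rests on the fact that a single positive vector decides whether $N(g)$ is positive semidefinite.

\begin{lemma}\label{lem:sos}
Let $g$ be ordered. Then $N(g)\succeq0$ if and only if $R_1\le1$. There is a vector $w$ with positive entries summing to one such that $w^\top N(g)w=1-R_1$. If $R_1=1$, then $N(g)$ has rank $\#\{y\le C-1:g_y>0\}$.
\end{lemma}
\begin{proof}
For $y<C$ put $c_y=2g_y-R_{y+1}$. If $g_y=0$, then $R_{y+1}=c_y=0$, and we set $\theta_y=\frac12$. If $g_y>0$, downward induction gives $0\le R_{y+1}<g_y$. Indeed, this inequality implies $\theta_y:=g_y/c_y\in(0,1)$ and $R_y=\theta_yg_y<g_y$. In particular, (\ref{eq:R}) is well defined.

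For $v\in\RR^C$ let $V_y=\sum_{j\ge y}v_j$. Expanding the square verifies that
\[
2g_y(V_y-V_{y+1})V_{y+1}=R_yV_y^2-R_{y+1}V_{y+1}^2-c_y(V_{y+1}-\theta_yV_y)^2 .
\]
Since $v^\top N(g)v=V_1^2-2\sum_{y<C}g_yv_yV_{y+1}$, summing over $y$ yields
\begin{equation}\label{eq:sos}
v^\top N(g)v=(1-R_1)V_1^2+\sum_{y<C}c_y(V_{y+1}-\theta_yV_y)^2 .
\end{equation}
The $C$ linear forms that are squared in (\ref{eq:sos}) are linearly independent, which proves the first and last claims. For the second, let $w$ have tail sums $W_1=1$ and $W_{y+1}=\theta_yW_y$. These are positive and strictly decreasing, so every entry of $w$ is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
\emph{Proof that every minimizer is nested.} Let $A$ minimize $\Phi_\infty$ and let $g$ be its vector of margins. The smallest margin occurs at least twice, at the two indices of a largest off-diagonal entry. So $g$ is ordered after a temporary relabeling of the classes. By the definition of the margins, $A\le N(g)$ entrywise. With $w$ from Lemma~\ref{lem:sos},
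\begin{equation}\label{eq:sandwich}
1-R_1(g)=w^\top N(g)w\ge w^\top Aw\ge0 .
\end{equation}
We have $g\ne0$, since $\Phi_\infty(\ETF)<\phi(0)$. Also $R_1(\alpha g)=\alpha R_1(g)$ for $\alpha>0$. If $R_1(g)<1$, then $N(\alpha g)\in\Acal$ for some $\alpha>1$, and this matrix has a smaller value of $\Phi_\infty$. Hence $R_1(g)=1$, and equality holds throughout (\ref{eq:sandwich}). Since $w$ is positive, $A=N(g)$ and $Aw=0$.

\emph{Proof of uniqueness.} Let $A,A'$ be minimizers with margins $g,g'$. Their midpoint $A''$ is also a minimizer. Margins are concave functions of the matrix, so those of $A''$ are at least $(g+g')/2$. They equal $(g+g')/2$, since otherwise the convexity and strict monotonicity of $\phi$ would put $\Phi_\infty(A'')$ below the minimum. All three matrices are nested, so
\[
\max\{g_y+g'_y,\ g_j+g'_j\}=\max\{g_y,g_j\}+\max\{g'_y,g'_j\}\qquad(y\ne j).
\]
Thus $g$ and $g'$ never order a pair in opposite ways, and one relabeling makes both ordered. By the first step, $A''w=0$ for a positive vector $w$ with sum one. Since $A$ and $A'$ are positive semidefinite, $Aw=A'w=0$. The first $C-1$ rows of $Aw=0$ read
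\[
\sum_{j<y}w_jg_j+g_y\sum_{j>y}w_j=1,\qquad y=1,\dots,C-1 .
\]
This triangular system determines $g$, and $g'$ solves it too. Hence $A=A'$.

\emph{Proof that margins follow the prior.} Suppose $\lambda_y\ge\lambda_j$ and $g_y<g_j$. Exchanging the positions of these two classes gives a different matrix with no larger value, contrary to uniqueness. So $\lambda_y\ge\lambda_j$ implies $g_y\ge g_j$. The minimizer is therefore ordered in the original labeling, and (ii) holds.

By Lemma~\ref{lem:sos}, the feasible set of (\ref{eq:prog}) consists of the ordered $g$ with $N(g)\in\Acal$. It is convex because $N$ is affine on ordered vectors, and the objective equals $\Phi_\infty(N(g))$. This proves the opening statement. Part (i) follows from Theorem~\ref{thm:lb}. The rank in (iii) is given by Lemma~\ref{lem:sos}. It equals the affine dimension because $\sum_yw_y\mu_y=0$ puts the origin in the convex hull of the means. Part (iv) is immediate for $C=2$. For $C\ge3$ it follows from uniqueness, Corollary~\ref{cor:priors}(iv), and Theorem~\ref{thm:nc} with $k=1$ and $\psi_1=\phi$.
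\end{proof}

\subsection{Dimensional-Collapse}
By Theorem~\ref{thm:nested}(iii), the optimum loses dimensions only when the rarest classes merge into one point. The next result shows how much imbalance this requires.

\begin{theorem}[Imbalance needed for exact Dimensional-Collapse]\label{thm:dc}
Assume the setting of Theorem~\ref{thm:nested}.
\begin{enumerate}
\item[(i)] If $A^*$ has rank $\nu\le C-2$, then
\begin{equation}\label{eq:dc}
\lambda_\nu\ \ge\ \frac{2(C-\nu)}{C-\nu-1}\sum_{j>\nu}\lambda_j .
\end{equation}
In particular, there is no exact DC if $\lambda_{y+1}\ge\lambda_y/3$ for all $y<C$.
\item[(ii)] Let $M\ge1$ classes have probability $a$, let the other $m=C-M\ge2$ have probability $a'\le a$, and let $\phi$ be differentiable. Then the optimum exhibits
\[
\text{NC}\iff\frac a{a'}\le1+\frac C{m-1},\qquad\qquad
\text{exact DC}\iff\frac a{a'}\ge\frac{(M+1)m^2}{m-1}\cdot\frac{\phi'(0)}{\phi'(-1-\frac1M)} .
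\]
\end{enumerate}
\end{theorem}

With $M=1$ and linear $\phi$, part (ii) shows that equality can occur in (\ref{eq:dc}). With $M=m=50$, NC persists for ratios up to $3$, and exact DC requires a ratio above $2600$.

\begin{proof}
For $g_y>0$, recursion (\ref{eq:R}) is equivalent to
\begin{equation}\label{eq:recip}
\frac1{g_y-R_y}=\frac1{g_y}+\frac1{g_y-R_{y+1}} .
\end{equation}
So if the last $n$ classes have a common margin $\gamma\ge0$, then $R_{C-n+1}=\gamma(n-1)/n$.

(i) Let $n=C-\nu$. We have $g^*_\nu>0=g^*_{\nu+1}$ and $R_\nu=g^*_\nu/2$. Give the last $n$ classes a small margin $\gamma>0$, so that $R_{\nu+1}$ becomes $\rho=\gamma(n-1)/n$. Replace $g_\nu^*$ by
\[
\tfrac12\Big(g^*_\nu+\sqrt{(g_\nu^*)^2-2g^*_\nu\rho}\Big)=g^*_\nu-\rho/2+O(\rho^2).
\]
This leaves $R_\nu$, and hence $R_1$, unchanged, and the new vector is ordered. Optimality of $g^*$ gives, in terms of one-sided derivatives,
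\[
\lambda_\nu\,\phi'_+(-g^*_\nu)\,\frac{n-1}{2n}\ \ge\ \phi'_-(0)\sum_{j>\nu}\lambda_j .
\]
Since $0<\phi'_+(-g^*_\nu)\le\phi'_-(0)$, we obtain (\ref{eq:dc}). If $\lambda_{y+1}\ge\lambda_y/3$ for all $y<C$, then $\sum_{j>\nu}\lambda_j\ge\lambda_\nu(1-3^{-n})/2>\lambda_\nu(n-1)/(2n)$, which rules out (\ref{eq:dc}).

(ii) The total probability of the $n$ rarest classes is linear in $n$ on $[0,m]$ and on $[m,C]$. The right side of (\ref{eq:landau}) is convex in $n=|S|$, and the two sides agree at $n=0$ and $n=C$. Hence (\ref{eq:landau}) reduces to the case $n=m$, namely $1/a'\le C(C-1)/(m-1)$. Substituting $1/a'=Ma/a'+m$ gives the NC threshold.

By Theorem~\ref{thm:nested}(ii), we may restrict (\ref{eq:prog}) to vectors with one majority margin $g$ and one minority margin $\gamma$. Exact DC means that $\gamma=0$ is optimal. The largest feasible majority margin $g(\gamma)$ is concave in $\gamma$, because the feasible set is convex. So
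\[
F(\gamma):=Ma\,\phi(-g(\gamma))+ma'\,\phi(-\gamma)
\]
is convex. The map (\ref{eq:R}) is strictly increasing in both $g_y$ and $R_{y+1}$ when $R_{y+1}<g_y$. Thus $g(\gamma)$ is the unique solution $g\ge\gamma$ of $R_1=1$, which by (\ref{eq:recip}) is the equation
\[
\frac1{g-1}=\frac Mg+\frac1{g-\gamma(m-1)/m}.
\]
This gives $g(0)=1+\frac1M$ and, by implicit differentiation, $g'(0)=-\frac{m-1}{mM(M+1)}$. Finally, $\gamma=0$ is optimal if and only if $F'(0)\ge0$, which is the stated inequality.
\end{proof}

\begin{remark}
Without hardening, the threshold ratio can be $1$. Let $\psi_k$ be affine and strictly increasing, with $M,m\ge2$ and $a>a'$. By Theorem~\ref{thm:lb} we need only consider unit-norm means. Let $S$ and $S'$ be the sums of the majority and minority means, which range over balls of radii $M$ and $m$. Up to an additive constant and a positive factor, $L_{SCL}$ equals $\big(\frac a{1-a}S+\frac{a'}{1-a'}S'\big)^\top(aS+a'S')$. This quadratic form takes negative values, so by scaling its minimum has $\|S\|=M$ or $\|S'\|=m$. One of the two groups therefore merges, however slight the imbalance.
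\end{remark}

\subsection{Role of the hardening function}
We now return to hardening functions that do not adapt to the anchor.

\begin{theorem}[Optimal loss and limiting geometry under tilting]\label{thm:tilt}
Assume the setting of Theorem~\ref{thm:nested}, and let $\kappa:=\phi(1)-\phi(0)$.
\begin{enumerate}
\item[(i)] Every hardening function $\eta$ that is positive on $[-1,1]^k$ satisfies $\min_fL_{SCL}(f)\le\inf_fL_\eta(f)\le B(\lambda)$.
\item[(ii)] Let $\eta_\beta(u_1,\dots,u_k)=\prod_i\xi(u_i)^\beta$, with $\xi$ continuous, positive and strictly increasing on $[-1,1]$. There is $\delta(\beta)\ge0$, tending to zero as $\beta\to\infty$, such that for all $f$,
\[
L_{\eta_\beta}(f)\ge\Phi_\infty(G(f))-\kappa\,\delta(\beta)\ge B(\lambda)-\kappa\,\delta(\beta).
\]
For exponential tilting one may take $\delta(\beta)=\beta^{-1}\log(1/\lmin)$.
\item[(iii)] If $L_{\eta_\beta}(f_\beta)-\inf_fL_{\eta_\beta}(f)\to0$ as $\beta\to\infty$, then $G(f_\beta)\to A^*$ and all within-class variances tend to zero.
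\end{enumerate}
\end{theorem}
Both ends of the interval in (i) are therefore best possible. For the uniform prior they coincide, in agreement with \cite[Theorem~2]{jiang}.

\begin{proof}
(i) The lower bound is Lemma~\ref{lem:harris}. If $G(f)=A^*$, then $u_i-z^\top z^+\le-g^*_y$ almost surely, which gives the upper bound.

(ii) We claim that for every anchor $(x,y)$ and every $j\ne y$,
\begin{equation}\label{eq:hard}
\EE[u_i|x,y]\ge\alpha-\delta(\beta),\qquad\text{where }\alpha:=z^\top\mu_j .
\end{equation}
For any bounded random variable $u$, the function $\beta\mapsto\log\EE[e^{\beta u}]$ is convex and vanishes at zero. It is strictly convex unless $u$ is almost surely constant. Hence
\begin{equation}\label{eq:cgf}
\frac{\EE[ue^{\beta u}]}{\EE[e^{\beta u}]}\ \ge\ \frac1\beta\log\EE[e^{\beta u}]\ \ge\ \EE[u],
\end{equation}
and both inequalities are strict for non-constant $u$. Take $u=z^\top f(x^-)$ with $x^-\sim p^-(\cdot|y)$. Class $j$ alone contributes at least $\lmin e^{\beta\alpha}$ to $\EE[e^{\beta u}]$. The first inequality in (\ref{eq:cgf}) then proves (\ref{eq:hard}) for exponential tilting.

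For general $\xi$, fix $\epsilon\in(0,1)$ and let $\omega:=\max_{-1\le t\le1-\epsilon}\xi(t)/\xi(t+\epsilon)<1$. Under $s(\cdot|j)$ we have $u\le1$ and $\EE[u]=\alpha$, so $\Pr(u\ge\alpha-\epsilon)\ge\epsilon/(1-\alpha+\epsilon)\ge\epsilon/3$. The tilted probability of $\{u<\alpha-2\epsilon\}$ is therefore at most $3\omega^\beta/(\lmin\epsilon)$. Consequently $\EE[u_i|x,y]\ge\alpha-2\epsilon-6\omega^\beta/(\lmin\epsilon)$. Taking $\delta(\beta)$ to be the infimum of this error over $\epsilon$ proves the claim.

Average (\ref{eq:hard}) over $x$ and maximize over $j$. Using $z^\top z^+\le1$ and Jensen's inequality given $y$, we get
\[
L_{\eta_\beta}(f)\ge\sum_y\lambda_y\,\phi\big(-g_y(G(f))-\delta(\beta)\big).
\]
The bound follows because $\phi$ is $\kappa$-Lipschitz on $(-\infty,0]$.

(iii) By (i) and (ii), $\Phi_\infty(G(f_\beta))\to B(\lambda)$. The continuous function $\Phi_\infty$ has the unique minimizer $A^*$ on the compact set $\Acal$, so $G(f_\beta)\to A^*$. The variances tend to zero because $A^*$ has unit diagonal.
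\end{proof}

Within-class collapse is optimal without hardening \cite{nguyen26}, under hardening by rank, and in the limit $\beta\to\infty$. It can nevertheless fail at finite $\beta$. A small part of a frequent class can be moved near a rare class, where it diverts the sampler from still harder negatives.

\begin{theorem}[Exponential tilting can prevent within-class collapse]\label{thm:split}
Let $C=3$, let $s(\cdot|1)$ be atomless, and let $\psi_k$ be strictly increasing. Take $\lambda=(1-n^{-4}-n^{-7},\,n^{-4},\,n^{-7})$ and exponential tilting with $\beta=4\log n$. For all sufficiently large $n$,
\[
\inf_fL_\eta(f)<\inf_{f\text{ collapsed}}L_\eta(f).
\]
\end{theorem}
\begin{proof}
Let $L_y\in[\phi(-2),\phi(2)]$ be the loss conditioned on anchor label $y$, and put
\[
X(f):=n^4\big(L_\eta(f)-\phi(-2)\big)=n^4\sum_y\lambda_y\big(L_y-\phi(-2)\big).
\]
\emph{A representation that splits class 1.} Choose unit vectors $v,v'$ with $v^\top v'=\frac34$. Map classes 2 and 3 to $v$. Map a set of $s(\cdot|1)$-probability $n^{-5}$ to $v'$, and the rest of class 1 to $-v$. Given $y=1$, both $z$ and $z^+$ equal $-v$ with probability at least $1-2n^{-5}$. So $L_1=\phi(-2)+O(n^{-5})$. Given $y=2$, the tilted masses of the points $-v$, $v'$ and $v$ are proportional to
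\[
\lambda_1(1-n^{-5})\,n^{-4},\qquad\lambda_1n^{-5}\,n^{3},\qquad n^{-7}\,n^{4}.
\]
The second dominates, so $L_2\to\phi(-\frac14)$. Class 3 contributes $O(n^{-3})$ to $X$. Hence $X\to\phi(-\frac14)-\phi(-2)$.

\emph{Collapsed representations.} Consider collapsed maps with bounded $X$, along any sequence $n\to\infty$. Put $t_j=\mu_1^\top\mu_j-\|\mu_1\|^2\ge-2$ and $c=\phi(-2)-\phi(-3)>0$. Lemma~\ref{lem:harris}, Jensen's inequality and the convexity of $\phi$ give
\[
O(n^{-4})=L_1-\phi(-2)\ge c\sum_{j=2,3}r(j|1)\,(t_j+2).
\]
Since $r(j|1)\ge n^{-3}/2$, both $t_j$ tend to $-2$. Thus $\mu_1^\top\mu_2\to-1$ and $\mu_1^\top\mu_3\to-1$, which forces $\|\mu_2\|\to1$ and $\mu_2^\top\mu_3\to1$. Given $y=2$, the odds that a negative comes from class 1 rather than class 3 are at most
\[
n^7\,n^{4(\mu_2^\top\mu_1-\mu_2^\top\mu_3)}=n^{-1+o(1)}.
\]
So $L_2\to\phi(0)$, and $\liminf X\ge\phi(0)-\phi(-2)>\phi(-\frac14)-\phi(-2)$.
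\end{proof}

\subsection{Lower bound for HUCL loss with latent labels}\label{sec:hucl}
As in \cite[Theorem~3]{jiang}, we now take $x$ and $x^+$ to be independent given $y$. Given the anchor, the pairs $(y_i^-,x_i^-)$ are IID with law proportional to $\lambda_{y^-}\,s(x^-|y^-)\,e^{\beta z^\top f(x^-)}$, where $\beta>0$. A negative may therefore share the anchor's latent class. The loss is denoted by $L_{HUCL}$. For $\tau\in\RR$ define
\[
p_y(\tau):=\frac{1-\lambda_y}{1-\lambda_y+\lambda_ye^{\beta\tau}},\qquad
H_y(\tau):=\EE_{b_1,\dots,b_k\sim\,\mathrm{IID\ Bernoulli}(p_y(\tau))}\big[\psi_k(-\tau b_1,\dots,-\tau b_k)\big].
\]
This is the loss of a collapsed class whose similarity to itself exceeds its similarity to every other class by $\tau$. Increasing $\tau$ makes true negatives cheaper but collisions more frequent.

\begin{theorem}[Lower bound for HUCL loss and conditions for equality with arbitrary class probabilities]\label{thm:hucl}
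Let $\psi_k$ be strictly increasing, and let $\beta_0:=\max\{2,\log(2k/\lmin)\}$. The set $T_y$ of minimizers of $H_y$ is nonempty and contained in $(0,\beta_0/\beta]$. For all $f$,
\begin{equation}\label{eq:hucl}
L_{HUCL}(f)\ge\sum_y\lambda_y\min_\tau H_y(\tau).
\end{equation}
\begin{enumerate}
\item[(i)] Equality holds if and only if $f$ is collapsed and $G(f)=\operatorname{diag}(\tau_1,\dots,\tau_C)+c\,\one\one^\top$ for some $\tau_y\in T_y$ and $c\in\RR$. No such $f$ exhibits exact DC.
\item[(ii)] The bound is attained if and only if some choice of $\tau_y\in T_y$ satisfies $\max_y\tau_y\le1+(\sum_y\tau_y^{-1})^{-1}$.
\item[(iii)] If $\beta\ge\beta_0$, the bound is attained and no minimizer exhibits NC.
\end{enumerate}
\end{theorem}

The means in (i) satisfy $\|\mu_y-\mu_j\|^2=\tau_y+\tau_j$ and form an orthocentric simplex, meaning that disjoint edges are orthogonal. For $k=256$ and $100$ equiprobable classes, the values used in \cite{jiang}, we have $\beta_0<11$. At the level $\beta=30$ tested there, NC is thus not a minimizer of the population loss.

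\begin{proof}
We have $H_y(\tau)\ge\phi(0)$ for $\tau\le0$. For $\tau>0$, with $p=p_y(\tau)$ and $|b|=\sum_ib_i$,
\[
\phi(0)-H_y(\tau)=\sum_{b\in\{0,1\}^k,\ b\ne0}\frac{\psi_k(0)-\psi_k(-\tau b)}{\tau}\cdot\tau\,p^{|b|}(1-p)^{k-|b|}>0 .
\]
The first factor of each term is positive, and it is non-increasing in $\tau$ by convexity. The second has logarithmic derivative $1/\tau-\beta(|b|-kp)$. For $\tau>\beta_0/\beta$ this is negative, because $1/\tau<\beta/2$ and $kp\le ke^{-\beta\tau}/\lambda_y<\frac12$. So $H_y$ is strictly increasing there, and the claim about $T_y$ follows by continuity.

\emph{Proof of the bound.} Fix $(x,y)$ and write $t(x^-)=z^\top(f(x^-)-\mu_y)$. Define
\[
K_0:=\tfrac1\beta\log\EE_{s(\cdot|y)}[e^{\beta t}],\qquad K_1:=\tfrac1\beta\log\EE_{p^-(\cdot|y)}[e^{\beta t}],\qquad\tau:=K_0-K_1 .
\]
Let $t_i=t(x_i^-)$ and $b_i=1(y_i^-\ne y)$. The pairs $(b_i,t_i)$ are IID, and $\Pr(b_i=1)=p_y(\tau)$. With all expectations conditioned on $(x,y)$,
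\begin{align}
\EE\big[\psi_k(u_1-z^\top z^+,\dots,u_k-z^\top z^+)\big]
&\ge\EE\big[\psi_k(\EE[t_1|b_1],\dots,\EE[t_k|b_k])\big]\label{eq:u1}\\
&\ge\EE\big[\psi_k(K_0-\tau b_1,\dots,K_0-\tau b_k)\big]\label{eq:u2}\\
&\ge H_y(\tau)\label{eq:u3}\\
&\ge\min H_y .\label{eq:u4}
\end{align}
Inequality (\ref{eq:u1}) is Jensen's inequality given $b_1,\dots,b_k$. It uses that $z^+$ has conditional mean $\mu_y$ and is independent of the negatives. Inequality (\ref{eq:u2}) holds because $\EE[t_i|b_i]\ge K_{b_i}=K_0-\tau b_i$, by the first inequality in (\ref{eq:cgf}). Inequality (\ref{eq:u3}) holds because $t$ has mean zero under $s(\cdot|y)$, so $K_0\ge0$ by the second inequality in (\ref{eq:cgf}). Averaging over $(x,y)$ proves (\ref{eq:hucl}).

(i) Suppose that equality holds. Then (\ref{eq:u2})--(\ref{eq:u4}) are equalities for almost every anchor. Every pattern $b$ has positive probability, and $\psi_k$ is strictly increasing. Equality in (\ref{eq:u3}) thus gives $K_0=0$, so $t=0$ almost surely under $s(\cdot|y)$. In other words, independent representations $z,z'$ from class $y$ satisfy $z^\top(z'-\mu_y)=0$ almost surely. Averaging over $z$ and subtracting gives $(z-\mu_y)^\top(z'-\mu_y)=0$. The second moment of the left side is the squared Frobenius norm of the class covariance matrix. Hence $f$ is collapsed.

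Equality in (\ref{eq:u2}) makes $t$ constant under $p^-(\cdot|y)$. So the off-diagonal entries of $G(f)$ are constant along each row, and by symmetry they share one value $c$. For class $y$ we then have $\tau=\|\mu_y\|^2-c$, which lies in $T_y$ by equality in (\ref{eq:u4}). Conversely, a collapsed $f$ with such a Gram matrix has loss $\sum_y\lambda_yH_y(\tau_y)$. Its means are affinely independent, since $v^\top G(f)v=\sum_y\tau_yv_y^2>0$ whenever $v\ne0$ and $\one^\top v=0$.

(ii) The matrix $\operatorname{diag}(\tau_1,\dots,\tau_C)+c\,\one\one^\top$ is positive semidefinite exactly when $c\ge-(\sum_y\tau_y^{-1})^{-1}$, and it has rank $C-1$ at the endpoint. Its diagonal entries are at most one exactly when $c\le1-\max_y\tau_y$. These two requirements are compatible precisely under the stated inequality, and the endpoint is then realizable in dimension $C-1$.

(iii) If $\beta\ge\beta_0$, then all $\tau_y\le1$, so (ii) applies. NC would require $\tau_y=\frac C{C-1}>1$.
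\end{proof}

\section{Conclusion and open questions}
Equiprobable classes are not necessary for Neural-Collapse once negatives are hardened by rank. We found the condition that replaces that assumption, the unique optimal geometry for every prior when the negatives are hard enough, and the exact HUCL optimum for every prior above a logarithmic level of exponential hardness.

Several cases are not settled here. For a fixed hardening function and an imbalanced prior, we determine the HSCL optimum only up to the error in Theorem~\ref{thm:tilt}. By Theorem~\ref{thm:split}, an exact answer has to allow classes to split. The HUCL bound is not attained when the inequality in Theorem~\ref{thm:hucl}(ii) fails, and we do not identify the optimum in that range. Our description of minimizers requires $d\ge C-1$. Lastly, all results concern global minima of the population loss, and we make no claim that mini-batch training reaches them.

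\end{document}
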